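# A Short Proof that Datalog with Negation Captures Max Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Tena Cucala and Cuenca Grau (2024) showed that the dataset transformation induced by an $L$-layer graph neural network with max aggregation is obtained by $L+2$ applications of a tree-like Datalog program with negation, computable from the network. We give a short, self-contained proof. Our program only records which messages a vertex has received. Aggregation is carried out when the rules are written, so no rule has to find a maximum. One rule schema sends all messages, and correctness follows from one induction whose step is a substitution into the defining equation of the network. All rules are safe and have at most two variables. The same argument eliminates negation for monotonic networks.

## 1 Introduction

A graph neural network (GNN) applied to a knowledge graph turns one set of facts into another, and so does a set of logical rules. When the two transformations agree on all inputs, every prediction of the network has a symbolic derivation. It is therefore useful to know which networks have equivalent rule sets, and why.

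Barceló et al. (2020) related GNNs to graded modal logic, and Tena Cucala et al. (2022; 2023) translated monotonic GNNs into Datalog. Tena Cucala and Cuenca Grau (2024) then treated max GNNs with arbitrary weights, activation and classification functions. Their main result is that, from any such network with $L$ layers, one can compute a tree-like program with negation whose immediate consequence operator, applied $L+2$ times, is the transformation of the network.

Their proof first confines all feature values to finite sets. It then builds rules that derive each component of each feature vector. These rules certify a maximum by exhibiting a neighbour that attains it and excluding all larger values, with separate variants for empty neighbourhoods. A simultaneous induction on three equivalences verifies the rules. Later proofs translate max GNNs into modal logic (Schönherr and Lutz 2025; Cuenca Grau, Feng, and Wałęga 2026). The shortest we know, sketched by Kuusisto and Lutz (2026), combines bisimulation invariance with the theorem on characteristic formulas. To reach the result above, its output must still be compiled into rules that finish in $L+2$ applications.

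In this paper, we prove the result directly. We store at each vertex only its *inbox*, the set of messages it has just received, including one from itself. A rule body lists the exact contents of an inbox, and the rule head delivers the message that the network would send on reading it. The rules need not compare values, select witnesses, or test for missing neighbours. We also need no preliminary analysis of the network, because we write a rule for every subset of the previous predicates, whether or not it can occur.

The entire proof is in Section 3 and uses no outside result. Sections 4 and 5 are supplements on monotonic networks and program size. Section 6 identifies the ideas we borrow and compares the proofs.

## 2 Preliminaries

We work in the setting of Tena Cucala and Cuenca Grau (2024).

**Datalog with Negation** Predicates are unary or binary. A *dataset* is a finite set of facts, that is, of variable-free atoms. A *program* is a finite set of rules

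$$P_1\wedge\dots\wedge P_n\wedge\mathsf{not}\ Q_1\wedge\dots\wedge\mathsf{not}\ Q_m\to H,$$

where the $P_i$, $Q_j$ and $H$ are atoms. The rule *fires* on a dataset $D$ under a map $\mu$ from its variables to the constants of $D$ if $D$ contains every $P_i\mu$ and no $Q_j\mu$. It then *derives* $H\mu$. The dataset $T_{\mathcal P}(D)$ consists of the facts derived on $D$ by the rules of $\mathcal P$, and $T^n_{\mathcal P}$ is the $n$-fold iterate of $T_{\mathcal P}$. In particular, a fact survives an application only if it is derived again.

A rule is *safe* if each of its variables occurs in some $P_i$. A program is *tree-like* if, in each rule with a unary head, the binary body atoms form a tree on the variables of the rule, which we root at the head variable.

**Graph Neural Networks** Let $\mathsf{Col}$ be a finite nonempty set of colours and let $\delta$ be a dimension. A *max $(\mathsf{Col},\delta)$-GNN* $\mathcal N$ with $L\ge1$ layers has dimensions $\delta_0,\dots,\delta_L$, where $\delta_0=\delta_L=\delta$. For $1\le\ell\le L$ and $c\in\mathsf{Col}$, it has real $\delta_\ell\times\delta_{\ell-1}$ matrices $\mathbf A_\ell$ and $\mathbf B^c_\ell$ and a vector $\mathbf b_\ell\in\mathbb R^{\delta_\ell}$. It also has arbitrary functions $\sigma:\mathbb R\to\mathbb R$ and $\mathsf{cls}:\mathbb R\to\{0,1\}$. On vectors, $\sigma$, $\max$ and $\le$ are taken componentwise, and $\max\emptyset$ is the zero vector.

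*Computable from $\mathcal N$* means computable given the ability to evaluate the operations of $\mathcal N$ and compare the resulting numbers, which the original construction also requires. For example, with rational parameters, ReLU and a rational threshold, this is ordinary computability.

**GNN-based Transformations** A *$(\mathsf{Col},\delta)$-dataset* $D$ uses only the unary predicates $U_1,\dots,U_\delta$ and the binary predicates $E^c$ for $c\in\mathsf{Col}$. Its canonical encoding has one vertex per constant, so we identify the two. For a constant $a$ of $D$, let $N_c(a)=\{b\mid E^c(a,b)\in D\}$. Let $\mathbf v^a_0\in\{0,1\}^\delta$ have a $1$ in position $i$ exactly if $U_i(a)\in D$.

We treat the contribution $\mathbf A_\ell\mathbf v^a_{\ell-1}$ of a vertex to its own update as one more colour $\circ$. Put $C=\mathsf{Col}\cup\{\circ\}$, $N_\circ(a)=\{a\}$ and $\mathbf B^\circ_\ell=\mathbf A_\ell$. The feature vectors of layer $1\le\ell\le L$ are then

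$$\mathbf v^a_\ell=\sigma\Big(\mathbf b_\ell+\sum_{c\in C}\mathbf B^c_\ell\,\max\{\mathbf v^b_{\ell-1}\mid b\in N_c(a)\}\Big).\tag{1}$$

The dataset $T_{\mathcal N}(D)$ consists of the binary facts of $D$ and all facts $U_i(a)$ with $\mathsf{cls}((\mathbf v^a_L)_i)=1$.

## 3 From Max GNNs to Message Rules

Section 3.1 introduces the predicates of our program, and Section 3.2 gives the rules and proves them correct. Throughout, $\mathcal N$ is any max $(\mathsf{Col},\delta)$-GNN with $L$ layers. All auxiliary predicates are fresh, and different indices give different predicates.

### 3.1 Inboxes and Their Values

A fact $M_{\ell,c,\mathbf w}(a)$ will say that, in layer $\ell$, the constant $a$ receives the vector $\mathbf w$ from some member of $N_c(a)$. We define these predicates together with the vector that the network computes from any set of them.

**Definition 1.** *Let $\Sigma_0=\{I_1,\dots,I_\delta\}$ be a set of unary predicates. For $S\subseteq\Sigma_0$, let $\mathsf{val}_0(S)\in\{0,1\}^\delta$ have a $1$ in position $i$ exactly if $I_i\in S$. For $1\le\ell\le L$, let $\Sigma_\ell$ consist of the unary predicates $M_{\ell,c,\mathbf w}$ with $c\in C$ and $\mathbf w$ in the image of $\mathsf{val}_{\ell-1}$. For $S\subseteq\Sigma_\ell$, let*

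$$\mathsf{val}_\ell(S)=\sigma\Big(\mathbf b_\ell+\sum_{c\in C}\mathbf B^c_\ell\,\max\{\mathbf w\mid M_{\ell,c,\mathbf w}\in S\}\Big).\tag{2}$$

Each $\Sigma_\ell$ is finite, since $|\Sigma_\ell|\le|C|\cdot2^{|\Sigma_{\ell-1}|}$. We call its subsets *inboxes*. The following conjunction says that the inbox of $y$ is exactly $S$:

$$[S]_\ell(y)\;=\;\bigwedge_{P\in S}P(y)\ \wedge\bigwedge_{P\in\Sigma_\ell\setminus S}\mathsf{not}\ P(y).$$

### 3.2 The Program and Its Correctness

We also use a binary predicate $E^c_\ell$ for each $c\in C$ and $0\le\ell\le L$. It holds the edges of colour $c$, and its index $\ell$ serves as a clock.

**Definition 2.** *The program $\mathcal Q_{\mathcal N}$ has three groups of rules. The* input rules, *for $1\le i\le\delta$ and $c\in\mathsf{Col}$, copy the data and put a loop on every constant:*

$$U_i(x)\to I_i(x),\qquad E^c(x,y)\to E^c_0(x,y),\tag{3}$$

$$U_i(x)\to E^\circ_0(x,x),\qquad E^c(x,y)\to E^\circ_0(x,x),\qquad E^c(x,y)\to E^\circ_0(y,y).\tag{4}$$

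*The* layer rules, *for $0\le\ell<L$, $c\in C$ and $S\subseteq\Sigma_\ell$, are*

$$E^c_\ell(x,y)\to E^c_{\ell+1}(x,y),\qquad E^c_\ell(x,y)\wedge[S]_\ell(y)\to M_{\ell+1,c,\mathsf{val}_\ell(S)}(x).\tag{5}$$

*The* output rules, *for $c\in\mathsf{Col}$ and all $S\subseteq\Sigma_L$ and $i$ with $\mathsf{cls}((\mathsf{val}_L(S))_i)=1$, are*

$$E^c_L(x,y)\to E^c(x,y),\qquad E^\circ_L(x,y)\wedge[S]_L(y)\to U_i(x).\tag{6}$$

The second rule in (5) does the work: a vertex with inbox $S$ sends $\mathsf{val}_\ell(S)$ to every vertex that has an edge to it. We can now prove the main result.

**Theorem 3.** *The program $\mathcal Q_{\mathcal N}$ is safe, tree-like and computable from $\mathcal N$, and every $(\mathsf{Col},\delta)$-dataset $D$ satisfies*

$$T_{\mathcal N}(D)=T^{L+2}_{\mathcal Q_{\mathcal N}}(D).$$

*Proof.* Definitions 1 and 2 are finite enumerations. In every rule, the first body atom is positive and contains all variables, and the remaining body atoms are unary. This gives the first three claims.

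Fix $D$, let $a$ and $b$ range over its constants, and write $T$ for $T_{\mathcal Q_{\mathcal N}}$. Say that a dataset $F$ *represents layer $\ell$* if there are inboxes $S^a\subseteq\Sigma_\ell$ with $\mathsf{val}_\ell(S^a)=\mathbf v^a_\ell$ for all $a$, such that

$$F=\{E^c_\ell(a,b)\mid c\in C,\ b\in N_c(a)\}\ \cup\ \{P(a)\mid P\in S^a\}.$$

Only input rules fire on $D$, so $T(D)$ represents layer $0$, with $S^a=\{I_i\mid U_i(a)\in D\}$.

Suppose that $F$ represents layer $\ell$. Only rules whose first body atom has clock index $\ell$ can fire on $F$, and

$$E^c_\ell(a,b)\wedge[S]_\ell(b)\text{ holds in }F\quad\Longleftrightarrow\quad b\in N_c(a)\text{ and }S=S^b.\tag{7}$$

If $\ell<L$, the rules (5) therefore advance the clock on all edges and give each $a$ exactly the inbox

$$R^a=\{M_{\ell+1,c,\mathbf v^b_\ell}\mid c\in C,\ b\in N_c(a)\}.$$

Substituting $R^a$ into (2) gives the right-hand side of (1) for layer $\ell+1$. Thus $\mathsf{val}_{\ell+1}(R^a)=\mathbf v^a_{\ell+1}$, and $T(F)$ represents layer $\ell+1$.

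By induction, $T^{L+1}(D)$ represents layer $L$, so only the rules (6) fire on it. They derive the binary facts of $D$ and, by (7) and $N_\circ(a)=\{a\}$, exactly those $U_i(a)$ with $\mathsf{cls}((\mathbf v^a_L)_i)=1$. Hence $T^{L+2}(D)=T_{\mathcal N}(D)$. $\square$

The tree of each rule is a single vertex or a single edge. This is within the bounds of Tena Cucala and Cuenca Grau, who allow height $2$ and degree $|\mathsf{Col}|\cdot\max_\ell\delta_\ell$. Note also that the proof uses only that $\max$ is a function of the *set* of its arguments, so it applies to every aggregation function with this property.

## 4 Monotonic Networks

Call $\mathcal N$ *monotonic* if its matrices are nonnegative, $\sigma$ is nondecreasing with nonnegative values, and $\mathsf{cls}$ is nondecreasing. This includes the monotonic max GNNs of Tena Cucala and Cuenca Grau (2024), whose Theorem 9 deletes all negated atoms in this case. The same can be done in our program, because the additional messages are too small to affect a maximum.

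**Theorem 4.** *Let $\mathcal N$ be monotonic, and obtain $\mathcal Q^+_{\mathcal N}$ from $\mathcal Q_{\mathcal N}$ by deleting all negated atoms. Then $T_{\mathcal N}(D)=T^{L+2}_{\mathcal Q^+_{\mathcal N}}(D)$ for every $(\mathsf{Col},\delta)$-dataset $D$.*

*Proof.* All vectors $\mathbf w$ in Definition 1 are nonnegative. Hence each maximum in (2) is nondecreasing in $S$, even when it starts from the empty set. It follows that $S\subseteq S'\subseteq\Sigma_\ell$ implies $\mathsf{val}_\ell(S)\le\mathsf{val}_\ell(S')$ for $\ell\ge1$. For $\ell=0$ this is immediate.

Now repeat the proof of Theorem 3. In (7), the condition $S=S^b$ becomes $S\subseteq S^b$. For $\ell<L$, each $b\in N_c(a)$ thus sends to $a$, in colour $c$, the vector $\mathbf v^b_\ell$ and possibly further vectors $\mathbf w\le\mathbf v^b_\ell$. No maximum changes, so the new inbox of $a$ still has value $\mathbf v^a_{\ell+1}$. In the last application, $U_i(a)$ is derived exactly if $\mathsf{cls}((\mathsf{val}_L(S))_i)=1$ for some $S\subseteq S^a$. By monotonicity, this holds exactly if it holds for $S=S^a$. $\square$

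## 5 Size of the Program

Writing a rule for every inbox can cost one exponential more than the original construction. The main result makes no claim about size, but this cost can be removed afterwards. Let $k=|C|\cdot\max_\ell\delta_\ell$ and $s_\ell=(|\Sigma_\ell|+1)^k$, so that $\Sigma_\ell$ has at most $s_\ell$ subsets of size at most $k$.

**Proposition 5.** *We have $|\Sigma_{\ell+1}|\le|C|\,s_\ell$ for $\ell<L$. Moreover, body atoms can be deleted from $\mathcal Q_{\mathcal N}$, without changing $T_{\mathcal Q_{\mathcal N}}$, so that for each $\ell$ the rules written for the inboxes $S\subseteq\Sigma_\ell$ collapse to at most $k\,s_\ell$ distinct rules.*

*Proof.* For $\ell=0$, all inboxes have size at most $k$, and nothing needs deleting. Let $\ell\ge1$ and $S\subseteq\Sigma_\ell$. For each colour occurring in $S$ and each position $j$, select a message of that colour in $S$ with the largest $j$th component. The selected messages form a set $S^-$ of size at most $k$. Let $S^+$ consist of all $M_{\ell,c,\mathbf w}\in\Sigma_\ell$ such that $c$ occurs in $S^-$ and $\mathbf w\le\max\{\mathbf u\mid M_{\ell,c,\mathbf u}\in S^-\}$. Then $S^-\subseteq S\subseteq S^+$, and all inboxes between $S^-$ and $S^+$ have the same value. In particular, $\mathsf{val}_\ell$ takes at most $s_\ell$ values, which gives the first claim.

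In $[S]_\ell(y)$, keep only the positive atoms for $S^-$ and the negated atoms for $\Sigma_\ell\setminus S^+$. No derivation is lost. Conversely, if a shortened rule fires, the set $R$ of predicates in $\Sigma_\ell$ that hold of $y$ lies between $S^-$ and $S^+$, so the original rule for $R$ derives the same fact. Finally, a shortened rule is determined by $S^-$ together with $c$ in (5) or $i$ in (6). $\square$

For fixed $k$, the shortened program therefore has size at most doubly exponential in $L$. The sizes of the value sets in the original construction obey a recurrence of the same form.

## 6 Related Work

The statements behind Theorems 3 and 4 are due to Tena Cucala and Cuenca Grau (2024). So are the observation that a max GNN produces finitely many vectors and the plan of using one application per layer plus two for input and output. Their rule (12), which evaluates a layer and passes a value along an edge in one step, is the closest precursor of our rule (5). There, the passed values serve to certify maxima for a second family of predicates, which hold the feature vectors. We keep only messages and let the rules read whole inboxes. This removes the second family, the certification of maxima, the case distinction on empty neighbourhoods, and the need for their Lemmas 2 and 6.

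Our program differs from the one named in their Theorem 7, which as printed needs small repairs. Their rule (13) copies auxiliary edge facts indefinitely, so these remain in the output. Also, under the stated semantics, their atom $\mathsf{not}\ W^c(x,y_c)$ can be satisfied once *some* constant fails to be a neighbour of $x$, whereas it is meant to say that all do. Clocked edges and safe rules avoid both issues, and Theorem 3 is an exact equality of datasets.

Two routes lead from max GNNs to modal logic. Schönherr and Lutz (2025) start from the finiteness of the set of feature vectors and build a formula for each vector and layer, describing the vectors found at the neighbours. Schönherr et al. (2026) argue similarly for deep homomorphism networks. Cuenca Grau, Feng, and Wałęga (2026) and Kuusisto and Lutz (2026) instead establish invariance under bounded bisimulation, and then use the fact that its finitely many classes are definable by characteristic formulas (Goranko and Otto 2007). Wałęga and Cuenca Grau (2026) treat monotonic networks through preservation theorems.

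To yield Theorem 3, either route needs three steps: a lemma about the network, a construction of formulas, and a translation of those formulas into rules. The last step needs care, since evaluating one connective at a time spends several applications per layer, and all auxiliary facts must have vanished at the end. Our single induction replaces all three steps. The works on modal logic also prove converse translations, which are not part of the result considered here.

The individual devices we use are not new. Complete conjunctions such as $[S]_\ell$ underlie modal normal forms (Fine 1975), and our inboxes are close relatives of modal types. Hella et al. (2015) use formulas for states, sent messages and received messages to translate distributed algorithms into modal logic. Kuusisto (2013) and Ahvonen et al. (2024) simulate message-passing automata by iterated rules with modal bodies and one predicate per state. Our contribution is the observation that received messages alone suffice, and that they fit exactly into one Datalog step per layer.

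## 7 Conclusion

We have proved that max GNNs are captured by tree-like Datalog programs with negation, using one invariant: after $\ell+1$ applications, the inbox of each constant evaluates to its feature vector in layer $\ell$. The same invariant accounts for the elimination of negation in the monotonic case. Like the original programs, ours are in general too large to list for networks of practical size, and we claim no improvement in rule extraction.
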